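# A short proof of the rate bounds for TreeRank

Claude

*Autonomous unpublished manuscript*

***Abstract*—The TreeRank algorithm of Clémençon and Vayatis learns an ordering from binary labels by recursive partitioning. Their main theorem bounds the error of the resulting ROC curve, in AUC and in sup norm. We give a short proof of it. Each split is compared with a level set of the regression function, taken inside the empirical cell and at the empirical threshold. The error in the cells then obeys one linear recursion, from which all the bounds follow. The only probabilistic tool is a classical Vapnik–Chervonenkis inequality. The bounds hold simultaneously for all sample sizes and depths, and a few more lines give a polynomial rate at logarithmic depth.**

***Index Terms*—Bipartite Ranking, ROC Curve, AUC, Ranking Tree, Excess Mass.**

## I. INTRODUCTION

In applications such as document retrieval or credit scoring, examples carry a binary label, but the desired output is an ordering that places likely positives first. The quality of an ordering is described by its ROC curve, or more coarsely by the area under that curve (AUC). Clémençon and Vayatis [1] introduced TreeRank for this task, as the empirical version of an ideal tree whose ROC curve interpolates the optimal one. Their main result, Theorem 23, bounds the distance between the ROC curves of the two trees and deduces the convergence rate $\exp(-\kappa\sqrt{\log n})$. Growing and pruning strategies were developed in [2]. The rate was carried over to similarity learning in [3], by following the argument of [1]. We know of no different proof.

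That argument is a coupled induction on the AUC and on the false and true positive rates of the cells. It involves three versions of the splitting criterion and an auxiliary maximizer. At every level, a Taylor expansion converts an error in area into an error in position, at the cost of a square root. A separate approximation theorem and a further induction for the sup norm complete the proof.

Here we follow a single quantity, the mass of the symmetric difference between an empirical cell and its ideal counterpart. Whatever errors a cell has inherited, TreeRank cuts it almost along a level set, with an accuracy that does not depend on those errors. Inherited errors are merely carried along and displace the threshold, and both effects are linear.

Several ingredients are known. The reading of a split as cost-sensitive classification is from [2]. Our treatment of one split is the standard excess mass, or margin, argument ([4], [5]); margin conditions appear in ranking in [6], [7]. The balance of the ideal splits corresponds to Lemma 25 of [1]. Our contribution is the comparison that makes the recursion linear. No result of [1] is used.

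Section II fixes the notation and Section III describes the ideal tree. Section IV states the theorem and the steps leading to it. Section V improves the rate. Section VI shows that a convention on candidate splits, used implicitly in the proof in [1], cannot be dropped. The proofs are in the Appendix.

## II. THE RANKING PROBLEM

### A. Setup and assumptions

Let $(X,Y)\in\mathcal X\times\{-1,+1\}$ have law $P$. Write $\mu$ for the law of $X$, $\eta(x)=\mathbb P\{Y=1\mid X=x\}$, $p=\mathbb P\{Y=1\}\in(0,1)$, and
$$\alpha(B)=\mathbb P\{X\in B\mid Y=-1\},\qquad \beta(B)=\mathbb P\{X\in B\mid Y=1\}.$$
The curve $\mathrm{ROC}(s,\cdot)$ of a scoring function $s$ consists of the points $(\alpha\{s>z\},\beta\{s>z\})$, with jumps filled by segments. By the Neyman–Pearson lemma, the curve $\mathrm{ROC}^*$ of $s^*=\eta$ lies above all others. We set
$$d_1(s,s')=|\mathrm{AUC}(s)-\mathrm{AUC}(s')|,\qquad d_\infty(s,s')=\sup_u|\mathrm{ROC}(s,u)-\mathrm{ROC}(s',u)|,$$
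so that $d_1\le d_\infty\le1$. Splits are built from a class $\mathcal C$ of subsets of $\mathcal X$. The following assumptions are taken from [1].

**(A1)** The function $\mathrm{ROC}^*$, which starts at $\mathrm{ROC}^*(0)=0$, is twice differentiable on $[0,1]$, with $-M\le \mathrm{ROC}^{*\prime\prime}\le -m<0$.

**(A2)** The class $\mathcal C$ has finite VC dimension $V$. For each $u\in[0,1]$, it contains the upper level set $R^*_u$ of $\eta$ with $\alpha(R^*_u)=u$.

In particular $V\ge1$, and every set $\{\eta>t\}$ equals some $R_u^*$ up to a $\mu$-null set.

### B. Ranking trees

A tree of depth $D$ starts from $C_{0,0}=\mathcal X$ and divides each cell $C_{d,k}$, for $d<D$ and $0\le k<2^d$, into a left child $C_{d+1,2k}$ and a right child $C_{d+1,2k+1}$. Its scoring function equals $2^D-k$ on $C_{D,k}$. Its *knots of level $d$* are the points
$$\sum_{j<k}\big(\alpha(C_{d,j}),\beta(C_{d,j})\big),\qquad 0\le k\le 2^d .$$
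Its ROC curve is the broken line through the knots of level $D$, which include those of all earlier levels.

## III. THE IDEAL TREE

Write $\bar\eta(S)=\mathbb E[\eta(X)\mid X\in S]$. The thresholds $\Delta^*$ of [1, Section III-D] are the values of $\bar\eta$ on the cells, so the approximation scheme defined there takes the following form.

**Definition 1** (Ideal tree). *The ideal tree $(C^*_{d,k})$ gives each cell $C^*$ the left child $C^*\cap\{\eta>\bar\eta(C^*)\}$. Its scoring function at depth $D$ is denoted by $s_D^*$.*

A union of leftmost cells is a level set of $\eta$, so all the knots of this tree lie on $\mathrm{ROC}^*$.

**Proposition 2** (Regularity). *Under (A1), there are constants $K\ge1$ and $\rho\in(0,1/2]$, depending only on $P$, with the following properties.*

(a) *The variable $\eta(X)$ has a density that lies in $[1/K,K]$ on some interval and vanishes elsewhere.*

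(b) *As measures, $\alpha,\beta\le K\mu$ and $\beta\le K\alpha$. Hence every ROC curve is $K$-Lipschitz.*

(c) *Let $S=\{\eta\in J\}$, where $J$ is an interval and $\mu(S)>0$. Cutting $S$ at the threshold $\bar\eta(S)$ gives two parts of mass at least $\rho\mu(S)$. Hence $\rho^d\le\mu(C^*_{d,k})\le(1-\rho)^d$.*

## IV. THE EMPIRICAL TREE

### A. The TreeRank algorithm

Let $P_n$ be the empirical law of the first $n$ terms of an i.i.d. sequence with law $P$, and let $P_n^\pm(B)=P_n(B\times\{\pm1\})$.

**Definition 3** (TreeRank). *The left child of a cell $C$ is any maximizer of*
$$\Lambda_C(A)=P_n^-(C)P_n^+(A)-P_n^+(C)P_n^-(A)$$
*over a family of candidates $\mathcal A_C$ such that*
$$\{C\cap R_u^*:u\in[0,1]\}\subset\mathcal A_C\subset\{C\cap B:B\in\mathcal C\}.\tag{1}$$
*From now on $C_{d,k}$ denotes the resulting cells, and $\hat s_D$ the scoring function at depth $D$.*

Up to normalization, $\Lambda_C$ is the criterion of [1].

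*Remark 1.* (CANDIDATE SPLITS.) Condition (1) holds when the candidates are the intersections of members of $\mathcal C$ with the parent cell, as in Remark 12 of [1]. The pseudocode of [1] writes the candidates as $\{B\in\mathcal C:B\subset C\}$, and its theorem assumes that $\mathcal C$ is stable under intersection. This family always satisfies the second inclusion in (1). The proof in [1] also relies on the first, when it compares the chosen split with the best subset of the cell. Without the first inclusion the theorem is false (Section VI). With it, no stability assumption is needed.

### B. One split and the propagation of errors

For $t\in[0,1]$, define the excess mass and its empirical version:
$$W_t(B)=\int_B(\eta-t)\,d\mu,\qquad \widehat W_t(B)=(1-t)P_n^+(B)-tP_n^-(B).$$
The *threshold* of a cell $C$ is the proportion $t$ of positive labels among its observations, with $t=0$ if there are none. Since $\Lambda_C=(P_n^+(C)+P_n^-(C))\widehat W_t$, we have
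$$\widehat W_t(C)=0,\quad\text{and the left child of $C$ maximizes $\widehat W_t$ over }\mathcal A_C.\tag{2}$$
This is also true of a cell without observations, since $\widehat W_t$ vanishes on its subsets.

Fix $\delta\in(0,1)$ and put
$$\varepsilon=\Big(\frac{V+\log(1/\delta)}{n}\Big)^{1/4},\qquad r=5D\varepsilon .$$
Let $\mathcal B_D$ be the class of intersections of at most $D+1$ sets, each a member of $\mathcal C$ or the complement of one.

**Lemma 4** (Deviations). *There is an event $\Omega$ of probability at least $1-\delta$ on which, for all $n,D\ge1$, $t\in[0,1]$ and $B\in\mathcal B_D$,*
$$|\widehat W_t(B)-W_t(B)|\le\sqrt{r^3\mu(B)}+r^3 .$$

The rest of the argument is deterministic. Its first step does not involve the ideal tree.

**Proposition 5** (One split). *Let $C$ be a cell of level $d<D$, with threshold $t$ and left child $A$. Define its error set by $E=A\,\triangle\,(C\cap\{\eta>t\})$. On $\Omega$,*
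$$|W_t(C)|\le2r,\qquad \mu(E)\le16Kr,\qquad \int_E|\eta-t|\,d\mu\le10Kr^2 .$$

**Proposition 6** (Cells). *Let $\Gamma=95K/\rho$. On $\Omega$, for all $n,D\ge1$,*
$$\max_k\mu(C_{D,k}\,\triangle\, C^*_{D,k})\le\Gamma^{D^2}\varepsilon .$$

### C. Rate bounds

The following is Theorem 23 of [1], with its universal constants $c_1,c_2$ equal to $1$.

**Theorem 7.** *Assume (A1) and (A2). There is a constant $c_0$, depending only on $P$, such that for every $\delta\in(0,1)$ the following statements hold with probability at least $1-\delta$.*

(i) *For all $n,D\ge1$,*
$$d_1(\hat s_D,s_D^*)\le c_0^D\left\{\Big(\frac Vn\Big)^{\frac1{2D}}+\Big(\frac{\log(1/\delta)}n\Big)^{\frac1{2D}}\right\},$$
$$d_\infty(\hat s_D,s_D^*)\le c_0^D\left\{\Big(\frac Vn\Big)^{\frac1{2(D+1)}}+\Big(\frac{\log(1/\delta)}n\Big)^{\frac1{2(D+1)}}\right\}.$$

(ii) *Let $D_n\sim\sqrt{\log n}$, or more generally $\liminf D_n/\sqrt{\log n}>0$. There is $\kappa>0$, depending only on $P$, $V$, $\delta$ and $(D_n)$, such that for all $n\ge1$,*
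$$d_i(\hat s_{D_n},s^*)\le\exp(-\kappa\sqrt{\log n}),\qquad i\in\{1,\infty\}.$$

*Remark 2.* (THE EXPONENTS.) The induction in Lemma 26 of [1] bounds the square root of a term of order $n^{-1/(2d)}$ by a term of order $n^{-1/(2(d+1))}$. This is valid only for $d=1$, as repeated square roots lead to exponents of order $2^{-D}$. The present proof never takes the root of an inherited error, and it establishes the exponents as announced.

## V. BEYOND THE ORIGINAL RATE

Proposition 5 also allows a direct comparison with $\mathrm{ROC}^*$. The next result is not needed for Theorem 7.

**Proposition 8** (Polynomial rate). *There is a constant $c$, depending only on $P$, such that on $\Omega$, for all $n,D\ge1$,*
$$d_\infty(\hat s_D,s^*)\le c\,\big(e^{-\rho D}+D^2\varepsilon\big).$$
*In particular, the depth $D_n=\lceil(\log n)/(4\rho)\rceil$ gives the rate $O(n^{-1/4}\log^2n)$.*

We do not claim that this exponent is optimal.

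## VI. A TOY EXAMPLE

We show that stability under intersection cannot replace the first inclusion in (1). Let $X$ be uniform on $[0,1]$ and $\eta(x)=(1+2x)/4$. Let $\mathcal C$ consist of $[0,1]$ and the intervals $(z,1]$, $0\le z\le 1$. This class is stable under intersection and satisfies (A2). At the abscissa $\alpha((z,1])$ we have $\mathrm{ROC}^{*\prime\prime}=-16/(3-2z)^3$, so (A1) holds.

Suppose that the only candidates are the members of $\mathcal C$ contained in the cell. The root still satisfies (1). By Proposition 6 with $D=1$, on $\Omega$ and for large $n$, its right child is $[0,z]$ with $1/4\le z\le3/4$. This cell contains no nonempty member of $\mathcal C$ and is never divided. At every depth, the ROC curve is therefore affine on the fixed interval $[\alpha((1/4,1]),1]$, where $\mathrm{ROC}^*$ is strictly concave. Both distances to $s^*$ stay bounded away from zero.

## VII. CONCLUSION

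TreeRank cuts each cell, approximately, at the mean of $\eta$ over that cell. Its rate bounds express the stability of this operation, which is linear when errors are measured by symmetric differences. The data enter only through Lemma 4, so the proof applies to any sampling scheme for which that inequality is available.

## APPENDIX A - CLASSICAL TOOLS

Let $\mathbb S_{\mathcal F}(N)$ be the largest number of subsets that a class $\mathcal F$ cuts out of $N$ points. As usual, suprema over classes are assumed measurable.

1) **Sauer's lemma** [8]. If $\mathcal C$ has VC dimension $V\ge 1$, then for every real $v\in[V,2n]$,
$$\mathbb S_{\mathcal C}(2n)\le\sum_{i\le V}\binom{2n}{i}\le(2en/v)^v .$$

2) **The relative deviation inequality of Vapnik and Chervonenkis** ([9, Theorem 5.1]; full proofs are in [10, Section 3]). Let $\gamma>0$. With probability at least $1-8\,\mathbb S_{\mathcal F}(2n)e^{-n\gamma/4}$, every $F\in\mathcal F$ satisfies $P(F)-P_n(F)\le\sqrt{\gamma P(F)}$ and $P_n(F)-P(F)\le\sqrt{\gamma P_n(F)}$, and hence
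$$|P_n(F)-P(F)|\le\sqrt{\gamma P(F)}+\gamma.\tag{3}$$

## APPENDIX B - PROOFS

### Proof of Proposition 2

On $\{\eta<1\}$ we have $d\beta=L\,d\alpha$, where $L=\frac{1-p}p\frac\eta{1-\eta}$. Let $q$ be the nonincreasing function on $(0,1)$ that maps the uniform law to the law of $L$ under $\alpha$. Then
$$\mathrm{ROC}^*(u)=\beta\{\eta=1\}+\int_0^uq,\qquad 0<u\le1 .$$
Indeed, this holds at $u=\alpha\{L>z\}$ and at $u=\alpha\{L\ge z\}$, and both sides are affine in between. By (A1), $\beta\{\eta=1\}=0$ and $-M\le q'\le-m$. So the law of $L$ under $\alpha$ is carried by a bounded interval, on which it has a density between $1/M$ and $1/m$.

On that interval, $\eta=pL/(1-p+pL)$ is a bi-Lipschitz function of $L$, and $d\mu/d\alpha=1-p+pL$ is bounded above and away from zero. This gives (a) and (b) for $K$ large enough.

For (c), we may assume that $J$ lies in the interval of (a). Let $\ell$ be its length, so that $\mu(S)\le K\ell$. The distance from $\bar\eta(S)$ to either endpoint of $J$ is at least
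$$\frac1{K\ell}\int_0^\ell \frac zK\,dz=\frac{\ell}{2K^2}.$$
Each part thus has mass at least $\ell/(2K^3)\ge\mu(S)/(2K^4)$. Take $\rho=1/(2K^4)$. ∎

### Proof of Lemma 4

We have $W_t(B)=(1-t)P(B\times\{1\})-tP(B\times\{-1\})$ and $P(B\times\{\pm1\})\le\mu(B)$. It is therefore enough to obtain (3), with $\gamma=r^3$, for the class $\mathcal F=\{B\times\{y\}:B\in\mathcal B_D,\ y=\pm1\}$. This is trivial if $\varepsilon\ge1$.

Otherwise put $b=n\varepsilon^3$, so that $b\ge\log(1/\delta)$ and $b\ge n^{1/4}\ge1$. Sauer's lemma with $v=n\varepsilon^4$ gives
$$\log\mathbb S_{\mathcal C}(2n)\le b\,\varepsilon\log(2e/\varepsilon^4)\le4b .$$
A set in $\mathcal B_D$ has $D+1$ factors, each a member of $\mathcal C$, a complement, or $\mathcal X$. Hence $\mathbb S_{\mathcal F}(2n)\le2(3e^{4b})^{D+1}$. For given $n$ and $D$, inequality (3) then fails with probability at most
$$16\,(3e^{4b})^{D+1}e^{-125D^3b/4}\le e^{-18Db}\le e^{-b}e^{-8b}e^{-9D}\le\delta\, n^{-2}e^{-9D}.$$
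The sum over $n,D\ge1$ is less than $\delta$. ∎

### Proof of Proposition 5

The three quantities are at most $1$, so we may assume $r\le1$. Since $C\in\mathcal B_D$, the first bound follows from (2) and Lemma 4.

By (1), some candidate $A'$ equals $C\cap\{\eta>t\}$ up to a $\mu$-null set. By (2), $\widehat W_t(A')\le\widehat W_t(A)$. Put $w=\mu(E)$. The sets $A'\setminus A$ and $A\setminus A'$ belong to $\mathcal B_D$ and have mass at most $w$. Applying Lemma 4 to both gives
$$\int_E|\eta-t|\,d\mu=W_t(A')-W_t(A)\le2\sqrt{r^3w}+2r^3.\tag{4}$$
On the other hand, $\mu\{|\eta-t|\le z\}\le2Kz$ by Proposition 2(a), so
$$\int_E|\eta-t|\,d\mu\ge\int_0^{w/(2K)}(w-2Kz)\,dz=\frac{w^2}{4K}.$$
If $w\ge r$, the right side of (4) is at most $4rw$. Hence $w\le16Kr$ in all cases. Substituting this in (4) gives the third bound. ∎

### Proof of Proposition 6

Let $e_d=\max_k\mu(C_{d,k}\,\triangle\, C^*_{d,k})$, so that $e_0=0$. Take corresponding cells $C$ and $C^*$ of level $d<D$, with thresholds $t$ and $t^*=\bar\eta(C^*)$. By Propositions 2(c) and 5,
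$$\rho^d|t-t^*|\le\mu(C^*)|t-t^*|=|W_t(C^*)|\le|W_t(C)|+e_d\le2r+e_d .$$
If a point belongs to exactly one of two corresponding children of $C$ and $C^*$, then it lies in $C\,\triangle\, C^*$, or it lies in $E$, or its value of $\eta$ is between $t$ and $t^*$. Therefore
$$e_{d+1}\le e_d+16Kr+K\rho^{-d}(2r+e_d).$$
It follows that $e_{d+1}+r\le19K\rho^{-D}(e_d+r)$, and so $e_D\le(19K)^D\rho^{-D^2}\cdot5D\varepsilon\le\Gamma^{D^2}\varepsilon$. ∎

### Proof of Theorem 7

We work on $\Omega$. Since ROC curves are $K$-Lipschitz, we have the following fact.

(∗) *If two ROC curves pass through $(u,v)$ and $(u',v')$ respectively, with $|u-u'|\le h$ and $|v-v'|\le h$, then their values at $u$ differ by at most $2Kh$.*

By Propositions 2(b) and 6, corresponding knots of level $d\ge1$ in the two trees differ by at most $h_d=K2^d\Gamma^{d^2}\varepsilon$ in each coordinate. With $\Gamma_1=4K^2\Gamma$, we have $2Kh_d\le\Gamma_1^{d^2}\varepsilon$.

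**Part (i).** The bound $h_D$ extends from knots to convex combinations of consecutive knots. So (∗) gives, for every $\theta\in(0,1]$,
$$d_1(\hat s_D,s_D^*)\le d_\infty(\hat s_D,s_D^*)\le\min\{1,\Gamma_1^{D^2}\varepsilon\}\le(\Gamma_1^{D^2}\varepsilon)^\theta .$$
Taking $\theta=2/(D+1)$ gives $d_\infty\le\Gamma_1^{2D}\varepsilon^{2/(D+1)}$. For $D\ge2$, taking $\theta=2/D$ gives $d_1\le\Gamma_1^{2D}\varepsilon^{2/D}$.

It remains to bound $d_1$ for $D=1$. A tree of depth one with left cell $A$ has AUC
$$\frac{1+\beta(A)-\alpha(A)}2=\frac12+\frac{W_p(A)}{2p(1-p)},$$
which is maximal at the ideal cell $A^*=\{\eta>p\}$. Let $A=C_{1,0}$ and let $t$ be the threshold of the root. The set $\{\eta>t\}$ maximizes $W_t$, and $|t-p|=|W_t(\mathcal X)|\le2r$. Propositions 5 and 6, with $r=5\varepsilon$, give
$$\begin{aligned}2p(1-p)\,d_1(\hat s_1,s_1^*)&=W_t(A^*)-W_t(A)+(t-p)\big(\mu(A^*)-\mu(A)\big)\\&\le10Kr^2+2r\Gamma\varepsilon=(250K+10\Gamma)\,\varepsilon^2 .\end{aligned}$$
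Part (i) now follows from the definition of $\varepsilon$ and the inequality $(x+y)^a\le x^a+y^a$ for $0<a\le1$.

**Part (ii).** Let $1\le d\le D$. The empirical knots of level $d$ lie on $\mathrm{ROC}(\hat s_D,\cdot)$, and the ideal ones lie on $\mathrm{ROC}^*$. By (∗), these two curves differ by at most $\Gamma_1^{d^2}\varepsilon$ at the abscissas of the ideal knots. Consecutive abscissas are at most $K(1-\rho)^d$ apart, and both curves are $K$-Lipschitz. Hence
$$d_1(\hat s_D,s^*)\le d_\infty(\hat s_D,s^*)\le\Gamma_1^{d^2}\varepsilon+2K^2(1-\rho)^d .$$
Fix $\lambda>0$ with $\lambda<\liminf D_n/\sqrt{\log n}$ and $\lambda^2\log\Gamma_1\le1/8$. For large $n$ we may take $D=D_n$ and $d=\lfloor\lambda\sqrt{\log n}\rfloor$. The first term is then at most $(V+\log(1/\delta))^{1/4}n^{-1/8}$, and the second is $O(e^{-\rho\lambda\sqrt{\log n}})$. This proves (ii) with $\kappa=\rho\lambda/2$ for all $n$ beyond a deterministic $n_0$.

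Finally, every scoring function $s$ satisfies
$$0\le \mathrm{ROC}^*(u)-\mathrm{ROC}(s,u)\le\mathrm{ROC}^*(u)-\max\{0,1-K(1-u)\}.$$
The right side is continuous and vanishes at $u=1$. It is less than $1$ for $u<1$, because $\mathrm{ROC}^*$ is nondecreasing and strictly concave. So $d_\infty(s,s^*)$ is at most a constant less than $1$ that depends only on $P$. Decreasing $\kappa$ therefore covers all $n\le n_0$. ∎

### Proof of Proposition 8

Build a third tree $(S_{d,k})$, with scoring function $\tilde s_D$, by giving $S_{d,k}$ the left child $S_{d,k}\cap\{\eta>t\}$, where $t$ is the threshold of $C_{d,k}$. Its cells are preimages under $\eta$ of possibly empty intervals, arranged in decreasing order. Its ROC curve therefore interpolates $\mathrm{ROC}^*$.

Consider the path from the root to a node $(d,k)$. A point outside the error sets of the ancestors of this node takes the same turns in the trees $(C_{d,k})$ and $(S_{d,k})$, up to and including any turn that leaves the path. By Proposition 5, the sets
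$$C_{d,k}\,\triangle\, S_{d,k}\qquad\text{and}\qquad\Big(\bigcup_{j<k}C_{d,j}\Big)\,\triangle\,\Big(\bigcup_{j<k}S_{d,j}\Big)$$
thus have mass at most $16KDr$. With $h=18KDr$, fact (∗) gives $d_\infty(\hat s_D,\tilde s_D)\le2K^2h$.

Let $S=S_{d,k}$, with $d<D$, have mass $w>0$. Then
$$w\,|t-\bar\eta(S)|=|W_t(S)|\le2r+16KDr\le h .$$
By Proposition 2, each child of $S$ has mass at most $(1-\rho)w+Kh/w$. This is at most $(1-\rho/2)w$ unless $w^2<2Kh/\rho$. Masses do not increase along a branch, so the mass $w$ of any leaf satisfies $w^2\le e^{-\rho D}+2Kh/\rho$.

A leaf of mass $w$ spans an interval of abscissas of length at most $Kw$. By (A1), the error of linear interpolation on it is at most $MK^2w^2/8$. Since $h=90KD^2\varepsilon$, the triangle inequality completes the proof. ∎
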